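# Maximum Entropy and Finite Bayesian Networks for Symmetric Binary Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum entropy principle gives a meaning to a probabilistic logic program that is incomplete or contains loops, but the distribution it selects can couple all the ground atoms. We show that, for a large class of programs, finite Bayesian networks reappear as the domain grows. The programs have no function symbols or object constants, and may use any number of finite-valued unary and binary predicates. Relations between individuals of the same unary type must be symmetric, and the sentences must satisfy a strict feasibility condition. Every limit point of the maximum entropy distributions is then a mixture of distributions of acyclic programs that sort individuals into a bounded number of hidden classes. The proof rests on a theorem about multi-relational random graphs. With finitely many vertex types and undirected edge labels, every maximizer of entropy plus a finite linear combination of subgraph densities is a step function, whatever the coefficients.

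## 1 Introduction

A knowledge base of conditional probabilities rarely determines a distribution, so a probabilistic logic needs a default rule. Ngo and Haddawy [21] propose maximum entropy as the counterpart of negation as failure. They apply it locally, to one conditional distribution at a time, so that queries can still be answered by constructing Bayesian networks. The construction needs acyclicity, combining rules and independence assumptions. One can do without all three by maximizing the entropy of the joint distribution [15]. The result, however, is an undirected model in which a query about two individuals may depend on the whole domain.

It is natural to ask whether this global model is, on large domains, again described by a finite set of local rules. For unary predicates, maximum entropy reasoning is a finite-dimensional problem [12]. For binary predicates, graph limit theory leads to a variational problem in which each individual has a hidden attribute ranging over a continuum [6, 7]. Whether finitely many values suffice is known, for simple graphs, as the multipodality problem [13, 22]. Logic programs require its multi-relational form, with several interacting many-valued predicates.

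This paper has two main results. The first is that every solution of the multi-relational variational problem with undirected labels has finitely many classes of individuals. Their number is bounded on bounded sets of weights. The second is that the limiting maximum entropy models of a strictly feasible program over a symmetric binary language are mixtures of finite acyclic programs. We do not prove that the limit is unique, and the bound on the number of classes is not explicit.

The proof views individuals as solutions of a fixpoint equation. Infinitely many solutions would give a complex curve of solutions. Optimality yields a positive semidefinite kernel, and positivity survives continuation along the curve, which keeps a partition function away from zero. With two labels, the edge probabilities would then omit 0 and 1, and the theorems of Picard and Schottky would apply. With more labels they do not. We use a Wronskian estimate and a transcendence argument to show that the curve cannot exist.

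## 2 Syntax

As in [21], the last argument of a predicate is a value from a finite set, and each ground random variable takes exactly one value. There are no function symbols, sentences contain no object constants, and distinct variables denote distinct individuals. All logarithms are natural.

**Definition 1** A **binary language** has finitely many predicates, each with one or two object arguments. It also has a finite set $IC$ of integrity constraints, which are universal closures of quantifier-free formulas in at most two variables.

A **type** is an assignment, allowed by $IC$, to the random variables of one individual. For types $\tau,\tau'$, the set $C(\tau,\tau')$ of **labels** consists of the allowed assignments to the random variables that involve both members of a pair with these types. We require each $C(\tau,\tau')$ to be nonempty.

The language is **symmetric** if exchanging the two individuals fixes every label in each $C(\tau,\tau)$.

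Symmetric predicates are thus allowed, and so are arbitrary predicates that link two disjoint sorts, such as students and courses. In a symmetric language we identify $C(\tau,\tau')$ with $C(\tau',\tau)$ by exchanging the individuals. A possible world is then a complete undirected graph with typed vertices and labelled edges.

**Definition 2** A **program** is a finite set of sentences $Pr(A_0|A_1,\ldots,A_m)=\alpha$. A distribution **satisfies** it if $Pr(A_0,A_1,\ldots,A_m)=\alpha Pr(A_1,\ldots,A_m)$ for every ground instance of every sentence. Loops are allowed.

**Example 1** Let $tie$ and $street$ be symmetric, with values $\{none, casual, close\}$ and $\{same, other\}$. The following program is incomplete and recursive.

$$\begin{array}{l}
Pr(tie(X,Z,close)\,|\,tie(X,Y,close),\,tie(Y,Z,close))=.6\\
Pr(street(X,Y,same)\,|\,tie(X,Y,close))=.7\\
Pr(alarm(X,yes)\,|\,tie(X,Y,close),\,burglary(Y,yes))=.9
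\end{array}$$

**Definition 3** A **block program with $N$ classes** has a hidden variable $class(X)$ for each individual, a variable $label(X,Y)$ for each unordered pair, and the sentences

$$Pr(class(X,i))=p_i,\qquad Pr(label(X,Y,c)\,|\,class(X,i),class(Y,j))=w_{ijc},$$

where $1\le i,j\le N$ and $w_{ijc}=w_{jic}$. Each class has a fixed type. The original atoms are read off from the types and labels, and the distribution is that of the corresponding Bayesian network.

A block program is acyclic and needs no combining rule. A query and evidence about $k$ individuals require only $k+\binom k2$ class and label nodes, whatever the size of the domain.

## 3 Model Theory

Except in Example 4, the language is binary and symmetric from now on.

### 3.1 Kernels

**Definition 4** A **kernel** $W$ consists of a standard probability space $(S,\mu)$, a measurable type $\tau(x)$ for $x\in S$, and measurable probability vectors $W(x,y)=W(y,x)$ on $C(\tau(x),\tau(y))$. Its distribution $Pr_W$ draws independent points of $S$ for the individuals and then draws the labels independently from $W$. It is a **step kernel with $N$ classes** if, up to null sets, $\tau$ and $W$ factor through a partition of $S$ into $N$ parts.

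Step kernels give exactly the distributions of block programs.

**Definition 5** A **pattern** $H$ is a finite simple graph with types $\tau_i$ on its vertices and labels $c_{ij}\in C(\tau_i,\tau_j)$ on its edges. Its density, and the entropy of $W$, are

$$t(H,W)=\int\prod_i 1[\tau(x_i)=\tau_i]\prod_{ij\in E(H)}W_{c_{ij}}(x_i,x_j)\prod_i d\mu(x_i),$$

$$Ent(W)=-\frac12\iint\sum_c W_c\log W_c\,d\mu\,d\mu .$$

An **energy** $T$ is a finite real linear combination of densities. A kernel is **optimal** for $T$ if it maximizes $F=T+Ent$ among all kernels.

A world $G$ on $n$ individuals gives a step kernel $W_G$ with $n$ equal classes, where the diagonal blocks receive arbitrary allowed labels. We use the following standard facts [7, 18]; see [3] for labelled edges. Their proofs accommodate types by taking partitions that refine the partition by type.

- **(K1)** Kernels, identified when all their densities agree, form a compact metrizable space under convergence of densities. A convergent sequence has versions on $[0,1]$ that converge in cut norm, with types converging in measure.
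- **(K2)** $Ent$ is upper semicontinuous.
- **(K3)** For each $W$ and $\varepsilon>0$, some neighborhood of $W$ contains $W_G$ for at most $\exp(n^2(Ent(W)+\varepsilon))$ worlds $G$ on $n$ individuals, for all large $n$.

**Theorem 1** *Over a symmetric binary language, every optimal kernel of every energy is a step kernel.*

**Theorem 2** *Over a symmetric binary language, fix finitely many patterns and a bound on their coefficients. There is an $N$ such that every optimal kernel of every such energy is a step kernel with at most $N$ classes.*

### 3.2 Maximum Entropy Semantics

The $i$-th sentence of a program defines the energy

$$T_i(W)=Pr_W(A_0,A_1,\ldots,A_m)-\alpha Pr_W(A_1,\ldots,A_m).$$

**Definition 6** A program **has slack** if each linear combination of the $T_i$ either vanishes on all kernels or is positive on some kernel.

Equivalently, $0$ lies in the relative interior of the convex hull of the vectors $(T_i(W))_i$. This is the usual strict feasibility condition.

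**Example 2** The program of Example 1 has slack. Choose ties, alarms and burglaries independently, and choose $street$ given $tie$. The three conditional probabilities can then be set freely, so $(T_1,T_2,T_3)$ takes every pattern of signs.

**Definition 7** $Pr_n$ is the distribution of maximum entropy among those on worlds with $n$ individuals that satisfy the program. A **limit model** is a distribution on countably many individuals to which a subsequence of $(Pr_n)$ converges on every finite conjunction of ground atoms.

**Theorem 3** *Given a program with slack over a symmetric binary language, there is an $N$ such that every limit model is a mixture of distributions of block programs with at most $N$ classes. At least one limit model exists.*

The mixture may be continuous. The next two examples show that slack cannot be dropped and that some restriction on the language is needed.

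**Example 3** The kernel that joins $x,y\in[0,1]$ when $x+y\le1$ is determined by finitely many densities $t(H_j,W)=a_j$ [19]. By the chain rule, finitely many sentences can give $H_j$ probability $a_j$ and give two disjoint copies of $H_j$ probability $a_j^2$. In any mixture satisfying these sentences each $t(H_j,W)$ has variance zero. So no mixture of block programs satisfies them.

**Example 4** Let $IC$ make $r$ a tournament, let $q$ be a two-valued ternary predicate, and take the sentence

$$Pr(q(X,Y,Z,yes)\,|\,r(X,Y,yes),r(Y,Z,yes),r(Z,X,yes))=.9 .$$

If the antecedent has probability $p_n$ under $Pr_n$, the entropy is at most $n^3(\log2-\delta p_n)+O(n^2)$ for a constant $\delta>0$. A linear order with uniform $q$ satisfies the sentence and has entropy at least $n^3\log 2-O(n^2)$. Hence $p_n\to0$. With finitely many classes, however, the pairs within a class are oriented by independent fair coins, so cyclic triples have positive probability.

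## 4 Fixpoint Semantics

Sections 4–6 prove Theorem 1. Fix an energy $T$ and an optimal kernel $W$.

### 4.1 Individuals As Fixpoints

A **row** of type $\tau$ is a bounded complex function $f_c(y)$, where $y\in S$ and $c\in C(\tau,\tau(y))$. Rows of different types are considered distinct. A point $x\in S$ has the row $W(x,\cdot)$, which we also denote by $x$.

To *plug* $f$ into vertex $i$ of a pattern, require that $f$ have type $\tau_i$, drop the integration over $x_i$, and replace each factor $W_c(x_i,x_j)$ by $f_c(x_j)$. Summing over the patterns of $T$ with their coefficients, we define three polynomials.

- $P(f)$ is the sum over vertices $i$, with $f$ plugged into $i$.
- $D_c(f,g)$ is the sum over ordered pairs $(i,j)$ that form an edge labelled $c$, with that edge deleted and $f,g$ plugged into $i,j$.
- $Q(f,g)$ is the sum over ordered pairs of distinct nonadjacent vertices, with $f,g$ plugged in.

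They have real coefficients and are $L^1$-Lipschitz on uniformly bounded sets. Both $D_c$ and $Q$ are symmetric in $f,g$, and

$$dP=\int\sum_cD_c(f,y)\,df_c(y)\,d\mu(y).\tag{1}$$

Put $Z(f,g)=\sum_c e^{D_c(f,g)}$.

**Proposition 1** *We may assume that $S$ is a compact metric space, $\mu$ has full support, $\tau$ and $W$ are continuous, distinct points have distinct rows, and everywhere*

$$W_c(x,y)=e^{D_c(x,y)}/Z(x,y).\tag{2}$$

*Moreover, $K=\log Z+Q$ satisfies $\sum_{i,j} a_ia_jK(x_i,x_j)\le0$ for all $x_i\in S$ and all real $a_i$ with $\sum a_i=0$.*

*Proof.* Let $W'$ be another kernel on the same typed space. By concavity of the entropy, $F(W+\varepsilon(W'-W))-F(W)$ is at least

$$\varepsilon\Big(\frac12\iint\sum_cD_c(x,y)(W'_c-W_c)+Ent(W')-Ent(W)\Big)-O(\varepsilon^2).$$

So the bracket is nonpositive for every $W'$. Pointwise maximization gives (2) almost everywhere.

Let $S'$ be the support of the law of the random row $x$, taken in the disjoint union over types of the $L^1$ spaces of rows. By continuity, each $f\in S'$ satisfies $f_c(y)=e^{D_c(f,y)}/Z(f,y)$ for almost all $y$. Any sequence in $S'$ has a weak* convergent subsequence of one type. Along it $D_c(\cdot,y)$ converges for each fixed $y$, because patterns are simple graphs and no integration variable occurs in two factors of $f$. The subsequence therefore converges almost everywhere, hence in $L^1$. Thus $S'$ is compact. Replace $S$ by $S'$ and define $W$ by (2). This kernel pulls back to the original one almost everywhere, and it has the stated properties.

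Now replace $\mu$ by $(1+\varepsilon\psi)\mu$, where $\psi$ is bounded with mean zero. Then $F$ becomes a polynomial in $\varepsilon$ with a local maximum at $0$. Its quadratic coefficient is

$$\frac12\iint\psi(x)\psi(y)\Big(\sum_cW_c(D_c-\log W_c)+Q\Big)=\frac12\iint\psi(x)\psi(y)K(x,y),$$

which must be nonpositive. Since $K$ is continuous and $\mu$ has full support, we may let $\psi\mu$ approach $\sum a_i\delta_{x_i}$. ∎

### 4.2 Complex Fixpoints

For each type $\tau$, let $\mathcal B_\tau$ be the complex Banach space of pairs $(\ell,\lambda)$ of continuous functions $\ell_c(y)$ and $\lambda(y)$. Such a pair gives the row $f=e^\ell$ of type $\tau$. We denote the pair itself by $f$, and its second component by $\lambda_f$.

**Definition 8** The **fixpoint space** $V$ is the set of solutions, in the disjoint union of the $\mathcal B_\tau$, of

$$\ell_c(y)+\lambda(y)=D_c(f,y),\qquad\sum_cf_c(y)=1\qquad(y\in S).\tag{3}$$

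On $V$ we have $e^{\lambda_f(y)}=Z(f,y)$. Taking real logarithms in (2) embeds $S$ in $V$.

The map $f\mapsto D_c(f,\cdot)$ and its derivatives send bounded sets to bounded, uniformly Lipschitz families, so they are compact. The rest of (3) has the derivative

$$(\dot\ell,\dot\lambda)\mapsto\Big(\dot\ell_c+\dot\lambda,\ \sum_cf_c\dot\ell_c\Big),$$

which is invertible when $\sum_c f_c=1$. So (3) is a Fredholm system. By the implicit function theorem, $V$ is locally an analytic subset of a finite-dimensional complex submanifold.

Symmetry of the language gives $\overline{D_c(f,\bar f)}=D_c(\bar f,f)=D_c(f,\bar f)$. Hence

$$Z(f,\bar f)>0\quad\text{for every complex row }f.\tag{4}$$

A **chart** is a submanifold as above, parametrized by a unit polydisc, whose intersection with $V$ is open in $V$. We require that the parametrization extend to a larger polydisc on which $\operatorname{Re}Z(f,\bar g)>0$ for all $f,g$. By (4), every point of $V$ has a chart.

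The **hull** of a subset of a complex manifold is the smallest closed analytic subset containing it. We use the basic theory of analytic sets [11], including normalization, Chow's theorem, Remmert's proper mapping theorem and semicontinuity of fibre dimension. We also use resolution of singularities [4].

## 5 Continuation Of Fixpoints

### 5.1 Admissible Sets

Fix $o\in S$, and put

$$\kappa(f)=\lambda_f(o)+Q(f,o),\qquad R(f,g)=\kappa(f)+\overline{\kappa(g)}-K(o,o)-Q(f,\bar g).$$

The function $R$ is defined everywhere, holomorphic in $f$ and antiholomorphic in $g$. On $S\times S$,

$$R(x,y)-\log Z(x,y)=K(x,o)+K(o,y)-K(o,o)-K(x,y),$$

which is positive semidefinite by Proposition 1. So it equals $\langle E(x),E(y)\rangle$ for a map $E$ from $S$ to a complex Hilbert space $\mathcal H$.

**Definition 9** A subset $A$ of $V$ lying in a chart is **admissible** if there is a map $e:A\to\mathcal H$ such that, for all $f,g\in A$ and $y\in S$,

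$$\langle e(f),E(y)\rangle=R(f,y)-\lambda_f(y),\qquad\langle e(f),e(g)\rangle=R(f,g)-\operatorname{Log}Z(f,\bar g).\tag{5}$$

Here $\operatorname{Log}$ is the principal logarithm, so the definition does not depend on the chart. Any part of $S$ lying in a chart is admissible, with $e=E$.

**Lemma 1** *If $A$ is admissible, then $e$ extends holomorphically to the chart, and the hull of $A$ in the chart is admissible.*

*Proof.* For a point $f$ with polydisc coordinates $z$, let $j(f)=(z^\alpha)_\alpha\in\ell^2$. The right side of the second identity in (5) has absolutely summable Taylor coefficients, because it extends to a larger polydisc. So it equals $\langle Mj(f),j(g)\rangle$ for a bounded operator $M$. For $f_i\in A$ it follows that

$$\Big\|\sum a_ie(f_i)\Big\|^2\le\|M\|\,\Big\|\sum a_ij(f_i)\Big\|^2 .$$

Thus $j(f)\mapsto e(f)$ extends to a bounded operator on the closed span of $j(A)$. Extend it by zero on the orthogonal complement and compose with $j$. This is a holomorphic extension of $e$.

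The hull lies in $V$. The identities (5) are holomorphic in $f$ and antiholomorphic in $g$, so they pass to the hull one variable at a time. ∎

**Lemma 2** *The set $S$ is a finite union of nonempty compact **pieces** with the following property. For each piece there is a holomorphic map $\eta$ from a unit polydisc, possibly a point, into some $\mathcal B_\tau$ such that:*

1. *the piece lies in the image of the closed polydisc of radius $1/2$;*
2. *$Z(f,\eta(s))\ne0$ for all $s$ and every point $f$ of every admissible set.*

*Proof.* Write $S$ as a finite union of compact sets $A$, each inside a chart. Let $e_A$ be the holomorphic extension of $E|_A$. If $f$ belongs to any admissible set, the first identity in (5) gives

$$Z(f,\bar g)=\exp\big(R(f,g)-\langle e(f),e_A(g)\rangle\big)\qquad(g\in A).$$

Both sides are antiholomorphic in $g$. So the identity holds on the hull of $A$, and $Z(f,\bar g)\neq0$ there.

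Resolve the singularities of the hull. The preimage of $A$ is compact, so finitely many coordinate polydiscs cover it even when their radii are halved. Each gives a map $\eta_0$ into the hull, and a piece consisting of the points of $A$ in the image of the closed half polydisc. Take $\eta(s)=\overline{\eta_0(\bar s)}$. It still covers the piece, since the points of $S$ are real. ∎

### 5.2 A Complete Curve

Suppose, toward a contradiction, that $S$ is infinite. One of the compact sets $A$ above is then infinite, so its hull has a positive-dimensional irreducible component meeting $S$. We work from now on in the space $\mathcal B=\mathcal B_\tau$ containing that component.

Mark one point in each piece. Merging pieces that overlap partitions $S$ into finitely many compact open **clusters** $S_a$, each of one type. Index the pairs $(a,c)$ of a cluster and an available label by $i=1,\ldots,k$, and put

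$$m_{(a,c)}(f)=\int_{S_a}f_c\,d\mu .$$

**Definition 10** The **test functions** on $\mathcal B$ are:

1. the sums $\sum_{c\in J}f_c(y)$, where $y$ is marked and $J$ is a nonempty set of labels;
2. for each nonzero subspace of $\mathbb C^k$ defined over $\mathbb Q$, the determinant of the bilinear form $\sum_im_i(f)\xi_i\xi'_i$ in a fixed rational basis of that subspace.

A **patch** is a connected complex submanifold of $\mathcal B$ that is admissible and on which no test function vanishes identically.

There are countably many test functions, and all are positive on $S\cap\mathcal B$. So the regular part of the component just chosen contains a patch of positive dimension.

**Proposition 2** *There is a holomorphic map $\varphi:\Delta\to V\cap\mathcal B$, where $\Delta$ is the unit disc or $\mathbb C$, such that:*

1. *each $\varphi(z)$ belongs to an admissible set;*
2. *no test function vanishes identically along $\varphi$;*
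3. *if the image under $\varphi$ of a path $[0,1)\to\Delta$ converges in $V$, then the path converges in $\Delta$.*

*Proof.* Fix an irreducible component $V_0$ of $V$ containing a patch of positive dimension. Since $V_0$ is finite-dimensional, the patches in $V_0$ have a largest dimension $d\ge1$. By Baire's theorem, such a patch has a point where no test function vanishes. Choose a continuous linear map $\pi:\mathcal B\to\mathbb C^d$ that is invertible on the tangent space there, and a complex line $L$ through the image of the point.

Let $\mathcal X$ be the set of irreducible germs of analytic curves in $V_0$. It is a disconnected Riemann surface, whose coordinate neighborhoods are the normalizations of local curves. Call a germ *good* if it is a germ of $Y\cap\pi^{-1}(L)$, where $Y\subset V_0$ is a $d$-dimensional patch that $\pi$ maps biholomorphically onto an open set. Let $\mathcal X'$ be the open set of germs that have a punctured neighborhood of good germs. Let $X$ be the component of $\mathcal X'$ containing the good germ at our chosen point.

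*Claim.* In any chart around its base point, a good germ is a germ of a closed admissible curve $\Gamma$ all of whose irreducible germs lie in $\mathcal X'$.

To prove this, shrink the patch $Y$ into the chart and let $Y'$ be its hull. Then $Y'$ is irreducible, lies in $V_0$, and is admissible by Lemma 1. Small connected open subsets of its regular part are patches, so $\dim Y'=d$ by maximality.

Let $\nu:\tilde Y\to Y'$ be the normalization. The patch $Y$ lifts to an open subset of $\tilde Y$. The irreducible component $\tilde\Gamma$ of $(\pi\nu)^{-1}(L)$ through the lifted germ is a curve. The points of $\tilde Y$ where $\pi\nu$ is not a local biholomorphism form an analytic set that does not contain $\tilde\Gamma$, so they meet $\tilde\Gamma$ discretely. Near every other point of $\tilde\Gamma$, the map $\nu$ parametrizes a patch and gives a good germ. Since $\nu$ is finite, $\Gamma=\nu(\tilde\Gamma)$ proves the claim.

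Now let a path in $X$ have a projection that converges to $q\in V$. Choose a chart at $q$, and a tail of the path lying over it. Apply the claim to a good germ near the start of that tail. By the identity theorem, the germs of $\Gamma$ form an open and closed subset of the part of $\mathcal X$ over the chart. So the whole tail lies in the normalization of $\Gamma$, which is finite and proper over $\Gamma$. The path therefore converges to a germ of $\Gamma$ at $q$. This germ is in $\mathcal X'$, hence in $X$.

The same open and closed argument shows that every germ in $X$ is a germ of an admissible curve. The surface $X$ carries a nonconstant holomorphic function, so its universal cover $\Delta$ is a disc or a plane. Let $\varphi$ be the composite $\Delta\to X\to V$. Statements 1 and 2 follow from the construction. Statement 3 follows because a convergent path lifts to a convergent path under a covering. ∎

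## 6 Finiteness Of The Set Of Rows

Let $z_t$ be planar Brownian motion in $\Delta$, run until it leaves $\Delta$, or forever if $\Delta=\mathbb C$. Limits in $t$ are taken at the end of its lifetime. Almost surely $z_t$ has no limit in $\Delta$. We show that $\varphi(z_t)$ almost surely converges in $V$, contradicting Proposition 2.

By Lévy's theorem, a nonconstant holomorphic image of Brownian motion is a time-changed Brownian motion [23]. Planar Brownian motion is unbounded and does not hit a given point. This gives two facts, the second by starting at rational times.

- **(B1)** If $h$ is holomorphic on $\Delta$, then $h(z_t)$ converges almost surely on the event that it is bounded.
- **(B2)** Let $h\not\equiv0$ be holomorphic on a connected open set $\Omega\subset\Delta$. The event that $z_t$ eventually stays in $\Omega$ and $h(z_t)\to0$ has probability zero.

Choose a point $y_a$ in each cluster. Along $\varphi$, write

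$$f_c(y)=u_{(a,c)}\,e^{b_c(y)}\quad(y\in S_a),\qquad u_{(a,c)}=f_c(y_a),\quad b_c(y)=\ell_c(y)-\ell_c(y_a).\tag{6}$$

We call $b$ the **shape** and $u\in(\mathbb C\setminus\{0\})^k$ the **level** of the row.

### 6.1 Convergence Of The Shape

**Lemma 3** *Let $w_c(z,s)$ be finitely many nowhere vanishing holomorphic functions of $z\in\Delta$ and of $s$ in the unit polydisc of $\mathbb C^p$. Suppose that $\sum_cw_c=1$ and that no nonempty subsum vanishes identically. Write $w_c(z,s)=w_c(z,0)e^{g_c(z,s)}$ with $g_c(z,0)=0$. Then for each $\rho<1$ the function*

$$G(z,\rho)=\max_c\max_{\|s\|_\infty\le\rho}|g_c(z,s)|$$

*has bounded means over the circles $|z|=r$ in $\Delta$.*

*Proof.* Throughout, $\partial$ denotes differentiation in $s$. Let $\mathbb K$ be the field of meromorphic functions of $z$. Let $\mathbb F$ be the field generated over $\mathbb C$ by the derivatives $\partial^\alpha g_c$ with $|\alpha|\ge1$. Add the constant $1$ to the family $(w_c)$. Every member $w$ of the family has $\partial^\alpha w/w\in\mathbb F$.

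Suppose a subfamily is minimally linearly dependent over $\mathbb K$, with relation $\sum a_iw_i=0$. Consider the meromorphic solutions $(y_i)$ of the system $\sum_i y_i\partial^\alpha w_i=0$, taken over all $\alpha$. The solution space is stable under $\partial$, so its reduced echelon basis has entries in $\mathbb K$. By minimality it is one-dimensional. Hence $(a_iw_i)$ spans the solution space of the linear system with coefficients $\partial^\alpha w_i/w_i\in\mathbb F$. All the ratios $a_iw_i/(a_jw_j)$ therefore lie in $\mathbb F$.

Call two members equivalent if their ratio lies in $\mathbb K^\times\mathbb F^\times$. Every minimal dependence stays within one equivalence class, so the $\mathbb K$-spans of the classes are in direct sum. The relation $\sum_cw_c-1=0$ therefore splits by classes. A class without the constant $1$ would give a vanishing subsum, so there is only one class.

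Fix $c$. We now have $w_cq_0=a(z)q_1$, where $q_0,q_1\not\equiv0$ are polynomials in the derivatives of the $g$'s. Choose $\alpha$ of least order with $\partial^\alpha q_0(z,0)\not\equiv0$. Then $w_c(z,0)\,\partial^\alpha q_0(z,0)=a(z)\,\partial^\alpha q_1(z,0)$. Eliminating $a$ gives

$$e^{g_c}=h_1/h_0,\qquad h_0\not\equiv0,$$

where $h_0,h_1$ are polynomials in the derivatives of the $g$'s at $(z,s)$ and at $(z,0)$.

The constants $C$ below are independent of $r\ge1/2$ and of $1/2\le\rho<\rho'<1$. Put $\sigma=(\rho+\rho')/2$, and let $M(\rho)$ be the mean of $1+G(z,\rho)$ over $|z|=r$. For $\|s\|_\infty\le\sigma$, Cauchy's estimates give

$$\log\max(|h_0|,|h_1|)\le C+C\log\frac{1+G(z,\rho')}{\rho'-\rho}.$$

Average the identity $(\operatorname{Re}g_c)^+=\log\max(|h_0|,|h_1|)-\log|h_0|$ over $|z|=r$ and the torus $|s_1|=\cdots=|s_p|=\sigma$. The mean of $\log|h_0|$ is finite and nondecreasing in $r$ and $\sigma$, so it is at least $-C$. By concavity of the logarithm,

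$$\operatorname{mean}(\operatorname{Re}g_c)^+\le C+C\log\frac{M(\rho')}{\rho'-\rho}.$$

For fixed $z$, the function $\operatorname{Re}g_c$ has mean zero on the torus. Hence the Taylor coefficient of $s^\alpha$ in $g_c$ has modulus at most $4\sigma^{-|\alpha|}$ times the torus mean of $(\operatorname{Re}g_c)^+$. Summing the series, summing over $c$, and using $\log x\le2\sqrt x$, we obtain

$$M(\rho)\le C(\rho'-\rho)^{-p-1}M(\rho')^{1/2}.$$

Fix $\rho^*\in(\rho,1)$ and iterate with the radii $\rho^*-2^{-j}(\rho^*-\rho)$. For every $J$,

$$\log M(\rho)\le C_{\rho,\rho^*}\sum_{j<J}(j+1)2^{-j}+2^{-J}\log M(\rho^*).$$

For fixed $r$ the last term tends to zero, which leaves a bound independent of $r$. Smaller $r$ and $\rho$ follow by monotonicity. ∎

**Lemma 4** *Almost surely the shape $b(z_t)$ converges uniformly on $S$.*

*Proof.* For a piece with map $\eta$, put

$$w_c(z,s)=e^{D_c(\varphi(z),\eta(s))}/Z(\varphi(z),\eta(s)).$$

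By Lemma 2 these functions are holomorphic and nowhere zero. When $\eta(s)=y\in S$ they equal the entries $f_c(y)$ of $\varphi(z)$. The test functions at the marked point show that no subsum vanishes identically, so Lemma 3 applies.

The subharmonic function $G(\cdot,3/4)$ has bounded means, so it has a nonnegative harmonic majorant. Along $z_t$ the majorant is a nonnegative local martingale, hence almost surely bounded. By (B1), $g_c(z_t,s)$ converges for a countable dense set of $s$ in the polydisc of radius $3/4$. By equicontinuity it converges uniformly for $\|s\|_\infty\le1/2$.

For points $y=\eta(s)$ and $y'=\eta(s')$ of the piece, $\ell_c(y)-\ell_c(y')$ differs from $g_c(z,s)-g_c(z,s')$ by a multiple of $2\pi i$ that is independent of $z$. So these differences converge uniformly on each piece. A cluster is a finite union of pieces linked by overlaps, and the lemma follows. ∎

### 6.2 Convergence Of The Level

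Choose a label $c_a$ for each cluster, and write $D'_c(f,y)=D_c(f,y)-D_{c_a}(f,y)$ for $y\in S_a$. With $f=ue^b$ as in (6), equations (3) imply

$$\sum_cu_{(a,c)}e^{b_c(y)}=1,\qquad b_c(y)-b_{c_a}(y)=D'_c(f,y)-D'_c(f,y_a)\qquad(y\in S_a).\tag{7}$$

These equations are polynomial in $u$. Replace each monomial $u^\alpha$ by a new unknown $v_\alpha$, and let $\Sigma$ be the set of solutions $(v,b)$ of the resulting system, with $b$ continuous.

The system is Fredholm at every solution. Indeed, the terms with $D'$ have compact derivative. The others have the derivative

$$\dot b\mapsto\Big(\sum_cv_{(a,c)}e^{b_c}\dot b_c,\ (\dot b_c-\dot b_{c_a})_{c\ne c_a}\Big),$$

which the first equation makes invertible. Since the ambient space is separable, $\Sigma$ is covered by countably many holomorphically embedded finite-dimensional polydiscs $U$, each meeting $\Sigma$ in an open subset of $\Sigma$.

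For $b=b(z)$ the system is linear in $v$ and solvable. Choose a minor $\delta(b)$ of its coefficient matrix, of largest size subject to $\delta(b(z))\not\equiv0$. Set the unknowns outside this minor to zero. Cramer's rule then gives a holomorphic solution $v(z)$ wherever $\delta(b(z))\ne0$. By Lemma 4 and (B2), $\delta(b(z_t))$ has a nonzero limit. So

$$\theta(z_t)\text{ converges almost surely in }\Sigma,\quad\text{where }\theta(z)=(v(z),b(z)).\tag{8}$$

**Lemma 5** *Let $U$ be one of these polydiscs and $\Omega$ a component of $\theta^{-1}(U)$. Let $\Xi$ be the hull in $(\mathbb P^1)^k\times U$ of the image of $\gamma=(u,\theta)|_\Omega$. There is a holomorphic function $h$ on $U$, with $h\circ\theta\not\equiv0$ on $\Omega$, such that $\Xi\to U$ has finite fibres wherever $h\ne0$.*

*Proof.* The preimage under $\gamma$ of a proper analytic subset of $\Xi$ is discrete. In particular, $\Xi$ is irreducible. Let $\Xi^\circ$ be the set of its regular points at which no $u_i$ is $0$ or $\infty$. Equations (7) hold on $\Xi^\circ$, because they hold along $\gamma$.

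On $\Xi^\circ$ put $f=ue^b$ and, locally, $\ell=b+\log u$. Define

$$\Phi=P(f)-\int\sum_cf_c\ell_c\,d\mu,\qquad I_{(a,c)}=D'_c(f,y)-\ell_c(y)+\ell_{c_a}(y)\quad(y\in S_a).$$

By (7), $I_{(a,c)}$ does not depend on $y$, and $\sum_cdf_c=0$. With (1) this gives

$$d\Phi=\sum_iI_i\,dm_i\quad\text{on }\Xi^\circ.\tag{9}$$

The forms $\omega_i=dI_i$ are single-valued and meromorphic. For the logarithms carried by $\varphi$, equations (3) give $I=0$ along $\gamma$.

*Step 1: $\Phi$ is locally constant.* Consider the locus in $\Xi^\circ$ where $(\omega_i)_i$ has less than maximal rank, or the locus where a fixed combination of the $\omega_i$ vanishes on the tangent space. The union of either locus with $\Xi\setminus\Xi^\circ$ is analytic. Locally it is described by minors formed from the differentials of generators of the ideal of $\Xi$ and from the $\omega_i$ with denominators cleared.

We may therefore choose $z_0\in\Omega$ such that $\gamma(z_0)\in\Xi^\circ$ is a point of maximal rank and no test function vanishes at $\varphi(z_0)$. By the rank theorem, $I$ maps a neighborhood of $\gamma(z_0)$ submersively onto a submanifold of $\mathbb C^k$ through $0$. Let $\Lambda\subset\mathbb C^k$ be the annihilator of its tangent space at $0$. Since $I\circ\gamma=0$, for all $z$ near $z_0$ we have

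$$\Lambda=\Big\{\xi:\ \sum_i\xi_i\omega_i=0\text{ on the tangent space of }\Xi\text{ at }\gamma(z)\Big\}.$$

For $\xi\in\Lambda$, the form $\sum\xi_i\omega_i$ thus vanishes on all of $\Xi^\circ$, by minimality of the hull. So $\sum\xi_iI_i=0$ near $\gamma(z_0)$.

Differentiating (9) gives $\sum\omega_i\wedge dm_i=0$. Contract this with $\gamma'(z)$ and use $\omega_i(\gamma')=0$. The result is $(m\circ\gamma)'(z)\in\Lambda$ for $z$ near $z_0$. Hence $m-m(\gamma(z_0))$ lies in $\Lambda$ along $\gamma$, and so on all of $\Xi^\circ$. Thus $dm$ takes its values in $\Lambda$, and (9) gives $d\Phi=0$ near $\gamma(z_0)$.

*Step 2: $\gamma(z_0)$ is isolated in its fibre.* The fibre is a projective algebraic set. If the point were not isolated, the fibre would contain an irreducible projective curve through it. Work on the normalization of this curve. There $b$ is constant, and

$$\Phi=(\text{a rational function})-\sum_im_i\log u_i .$$

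Let $n(q)\in\mathbb Z^k$ be the vector of orders of the $u_i$ at a point $q$. By Step 1 a branch of $\Phi$ is constant, so continuing it around $q$ shows that $\sum_in_i(q)m_i\equiv0$.

Let $\mathcal N$ be the span of the vectors $n(q)$. A monomial in $u$ whose integer exponent vector is orthogonal to $\mathcal N$ has no zeros or poles, so it is constant. Hence $d\log u$ takes its values in $\mathcal N$. Since $dm_i=m_i\,d\log u_i$, differentiation gives

$$\sum_im_i\,\xi_i\,d\log u_i=0\qquad\text{for all }\xi\in\mathcal N.$$

The subspace $\mathcal N$ is rational, and it is nonzero because $u$ is not constant. Its test function is nonzero near $\gamma(z_0)$. So $d\log u=0$ there, a contradiction.

*Step 3.* The projection $\Xi\to U$ is proper. By Step 2 its image has dimension $\dim\Xi$, and the points not isolated in their fibres form a proper analytic subset of $\Xi$. The image $U_0$ of that subset is analytic and has smaller dimension. By minimality of $\Xi$, it does not contain $\theta(\Omega)$. Since $U$ is a polydisc, some holomorphic $h$ vanishes on $U_0$ but not on all of $\theta(\Omega)$. Fibres outside $U_0$ are compact and discrete, hence finite. ∎

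*Proof of Theorem 1.* There are only countably many pairs $(U,\Omega)$. By (8), almost surely there is one such that $z_t$ eventually stays in $\Omega$ and $\theta(z_t)$ has its limit in $U$. By (B2), the function $h$ of Lemma 5 is almost surely nonzero at that limit.

The accumulation set of $u(z_t)$ in $(\mathbb P^1)^k$ is connected and lies in a finite fibre, so $u(z_t)$ converges. Applying (B2) to $u_i$ and $1/u_i$ excludes the limits $0$ and $\infty$. Hence $\log u(z_t)$ converges. By Lemma 4, $\ell$ converges uniformly, and by (3) so does $\lambda$.

Thus $\varphi(z_t)$ converges in $V$, contradicting Proposition 2. So $S$ is finite, and $W$ is a step kernel. ∎

## 7 Bayesian Networks For Limit Models

### 7.1 Bounding The Number Of Classes

We use Ax's theorem [2] in the following form. If $r\ge1$ holomorphic germs $y_1,\ldots,y_r$ of one variable are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(y_1,\ldots,y_r,e^{y_1},\ldots,e^{y_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.

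*Proof of Theorem 2.* Suppose that optimal kernels $W_n$ have unboundedly many distinct rows. Pass to a subsequence along which their number tends to infinity, the coefficients converge, and $W_n\to W$ as in (K1). By (K2), $W$ is optimal for the limiting energy, so it is a step kernel.

Let $D^n_c$ be the polynomials belonging to $W_n$. Expanding $\iint|D^n_c(x,y)-D_c(x,y)|^2$ gives densities of simple graphs whose edges carry $W_n$ or $W$. By the counting lemma [18] this integral tends to zero. So (2) gives $W_n\to W$ in $L^2$.

Fix a type of row. Regard rows as elements of one $L^2$ space, with value zero on unavailable labels. The rows of $W_n$ are fixpoints of

$$\Psi_n(f)_c(y)=e^{D^n_c(f,y)}/Z^n(f,y).$$

Define $\Psi$ similarly from $W$. Let $\Pi$ be averaging over the classes of $W$. Its range is finite-dimensional, and $\Pi\Psi=\Psi$.

Every real fixpoint of $\Psi$ is isolated among the complex ones. Otherwise there would be a nonconstant holomorphic curve of fixpoints. Along it, choose among the functions $\log(f_c/f_{c'})$ on the classes a $\mathbb Q$-basis $y_1,\ldots,y_r$ modulo constants. Since $\sum_c f_c=1$, we have $r\ge1$, and the entries of $f$ are algebraic over $\mathbb C(e^{y_1},\ldots,e^{y_r})$. The fixpoint equation makes each $y_j$ a polynomial in these entries. This contradicts Ax's theorem.

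By compactness, $\Psi$ has finitely many real fixpoints. The rows of $W_n$ satisfy $\|f-\Psi(f)\|_2\to0$ uniformly, so they approach this finite set. It remains to bound their number near one fixpoint $f^*$.

Take $\varepsilon$ small, and consider the convex set of complex rows with $\|f\|_\infty\le6$ and $\|f-f^*\|_2\le2\varepsilon$. On it $|\operatorname{Im}D^n_c(f,y)|\le\pi/4$, so $\Psi_n$ is defined and bounded by $2$. Its derivative is an integral operator with a bounded kernel. Since $W_n\to W$ in $L^2$, both $\Psi_n$ and that kernel converge in $L^2$, uniformly on the set. Hence $(1-\Pi)\Psi_n$ tends to zero together with its Lipschitz constant.

For large $n$, and for $g$ in the range of $\Pi$ with $\|g-f^*\|_2\le\varepsilon$, the contraction principle gives a unique solution $f_n(g)$ in this set of

$$f=g+(1-\Pi)\Psi_n(f).$$

It is holomorphic in $g$ and tends uniformly to $g$. The map $\Pi$ sends the rows of $W_n$ near $f^*$ injectively to zeros of $g-\Pi\Psi_n(f_n(g))$. These holomorphic maps converge uniformly to $g-\Psi(g)$, whose only zero in the ball is $f^*$. By Rouché's theorem in several variables, the number of their zeros is eventually at most the multiplicity of $f^*$. Summing over fixpoints and types bounds the number of rows, a contradiction. ∎

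### 7.2 From Programs To Block Programs

*Proof of Theorem 3.* Take $n$ at least the number of variables in any sentence. Let $T^n_i(G)$ be the average of

$$1[A_0,A_1,\ldots,A_m]-\alpha\,1[A_1,\ldots,A_m]$$

over the ground instances of sentence $i$ in the world $G$. Then $T^n_i(G)=T_i(W_G)+O(1/n)$, and the mean of $T_i^n$ under $Pr_W$ is $T_i(W)$. Write $\mathbf T$ and $\mathbf T^n$ for the corresponding vectors.

If $\beta\cdot\mathbf T$ vanishes on all kernels, then $\beta\cdot\mathbf T^n$ vanishes on all worlds. To see this, pad the sentences to the same number of variables, and give the $n$ classes of $W_G$ variable weights. Then $\beta\cdot\mathbf T$ is a homogeneous polynomial in the weights that vanishes identically. The sum of its square-free coefficients is a positive multiple of $\beta\cdot\mathbf T^n(G)$.

We may therefore assume that the $T_i$ are linearly independent. Slack and compactness of the unit sphere give $\delta>0$ such that

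$$\max_G\beta\cdot\mathbf T^n(G)\ \ge\ \sup_W\beta\cdot\mathbf T(W)\ \ge\ \delta|\beta|\qquad\text{for all }\beta.$$

So $0$ is interior to the convex hull of the vectors $\mathbf T^n(G)$. The distribution of maximum entropy under which $\mathbf T^n$ has mean zero thus has the form

$$\exp\big(n^2\beta_n\cdot\mathbf T^n(G)\big)/Z_n .$$

It is invariant under permutations of the individuals, so it satisfies every ground instance and equals $Pr_n$. Its entropy is $\log Z_n$, which is $O(n^2)$ and at least $n^2\delta|\beta_n|$. Hence the $\beta_n$ are bounded. Let $N$ be the number that Theorem 2 gives for this bound.

Any subsequence has a further subsequence along which $\beta_n\to\beta$ and the law of $W_G$ converges to a measure $\varrho$. Let $F^*$ be the maximum of $\beta\cdot\mathbf T+Ent$. On $n$ individuals, $Pr_W$ has entropy at least $n(n-1)Ent(W)$. Gibbs' inequality, applied with an optimal $W$, gives $\log Z_n\ge n^2(F^*-o(1))$.

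By (K3), every kernel that is not optimal has a neighborhood whose probability tends to zero. So $\varrho$ is carried by optimal kernels, each with at most $N$ classes. The probability of any ground conjunction converges to its probability under $\int Pr_W\,d\varrho(W)$. ∎

The same argument applies to weighted formulas, such as those of a Markov logic network [24] when the weight of a formula in $j$ variables is scaled by $n^{2-j}$.

**Corollary 1** *Fix energies $T_1,\ldots,T_r$ over a symmetric binary language.*

1. *For every $\beta$, each limit point of the distributions proportional to $\exp(n^2\beta\cdot\mathbf T(W_G))$ is a mixture of distributions of block programs with a bounded number of classes.*
2. *Every bounded box of weights splits into finitely many real-analytic cells, on each of which $\max_W(\beta\cdot\mathbf T(W)+Ent(W))$ is real-analytic.*
3. *Suppose $s(\alpha)=\max\{Ent(W):\mathbf T(W)=\alpha\}$ is defined and twice continuously differentiable near $\alpha_0$. Then every maximizer at $\alpha_0$ is a step kernel.*

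*Proof.* Statement 1 is the last part of the preceding proof.

For statement 2, Theorem 2 reduces the maximum to one over finitely many real parameters. It is therefore definable in the real exponential field, and analytic cell decomposition applies [9].

For statement 3, the function $s$ is bounded, so for some $M$ and all feasible $\alpha$,

$$s(\alpha)\le s(\alpha_0)+\nabla s(\alpha_0)\cdot(\alpha-\alpha_0)+M|\alpha-\alpha_0|^2 .$$

Every maximizer at $\alpha_0$ is then optimal for $-\nabla s(\alpha_0)\cdot\mathbf T-M|\mathbf T-\alpha_0|^2$. This is an energy, because a product of densities is the density of a disjoint union. ∎

## 8 Related Work

Ngo and Haddawy [21] obtain Bayesian networks by making the entropy principle local. Kern-Isberner and Lukasiewicz [15] apply the global principle to probabilistic logic programs. Theorem 3 connects the two approaches: for symmetric binary programs with slack, the global principle produces local rules in the limit, once a hidden class is added to the vocabulary.

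The variational problem is due to Chatterjee and Diaconis [6], building on Chatterjee and Varadhan [7]. Bhattacharya, Dionigi, Ganguly and Zucal [3] develop it for colored edges. Eldan and Gross [10] approximate exponential random graphs by mixtures of block models, with a number of blocks that depends on the accuracy. Theorem 2 gives one finite number for the exact limit.

Kenyon, Radin, Ren and Sadun [13] prove that entropy maximizers are step functions under edge and star constraints. Radin [22] poses the general problem, and DiCarlo and Sadun [8] record it as open for edges and triangles in 2025. Block structure has been established in particular regimes [14, 17, 20, 26]. Alvarado, Ramon and Wang [1] take up the step function conjecture for multi-relational graphons under hard density constraints. Statement 3 of Corollary 1 overlaps in subject with their work, which is not used here. Theorems 1 and 2 concern all weights and all maximizers, with no genericity assumption.

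Several ideas in the proof come from elsewhere. Passing to the space of rows is the purification of a graphon [18]. Proving discreteness of an optimizer by analyticity goes back at least to Smith [25]. It is also the method of [13], where a uniform bound is obtained from compactness and multiplicities. Lemma 1 is a form of Calabi's extension principle [5]. Lemma 3 adapts the Wronskian method of Borel, Bloch and Cartan [16] by differentiating in one variable and averaging in another. Step 1 of Lemma 5 follows the differential method of Ax [2].

Asymmetric relations within one type remain outside the theorems. For them $Z(f,\bar f)$ can vanish, so (4) and the continuation argument are no longer available.
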